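# How far beyond Bell's theorem? Causal structures as tests of a theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Fritz's framework, a physical theory assigns a set of correlations to every finite causal structure. We ask which causal structures must be examined in order to learn that all correlations of a theory are classical. Independent sources are dispensable: if settings can be chosen freely, then any non-classical correlation can be converted into one with a single source, and a theory obeying all Bell inequalities is classical on every network. Causal order is indispensable: for every finite poset, there is a non-classical theory with only quantum correlations which is classical on every causal structure omitting that poset. Consequently, a family of single-source scenarios detects every non-classical theory if and only if every finite poset occurs in it.

The same construction gives theories that have exactly the quantum correlations on all causal structures up to a given height, or up to a given width, and stronger correlations elsewhere.

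## 1. Introduction

Bell's scenario now has many relatives. Among them are Popescu's filtering experiment [1], the bilocality and triangle scenarios [2, 3], and sequences of measurements [4]. Fritz [5] and Henson, Lal and Pusey [6] placed these in a common framework, where a scenario is a directed acyclic graph. Much work has since gone into deciding whether a given non-classical correlation is new or merely Bell's theorem in disguise [7, 8].

In [5], the theory varies as well as the graph: any suitable monoidal category $\mathsf C$ has a set of $\mathsf C$-correlations on every graph. This suggests a different question, which we have not seen asked. *If a theory has only classical correlations on certain causal structures, on which others must it be classical?* We give three answers.

**(a) Several sources reveal nothing that one source cannot reveal.** In particular, a theory that is classical on Bell scenarios is classical on all networks. This reverses the direction of Fritz's embedding of Bell's scenario into the triangle [3]. It does not conflict with the examples of [8], which concern a single use of a network, whereas we use many copies of its devices. The idea of letting classical sources pick copy indices at random comes from the convergence proof for the inflation technique by Navascués and Wolfe [9]. Inflation requires cloning of the sources, which we avoid by using matchings as measurement settings.

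**(b) No pattern of causal order can be left out.** Some non-classical theories look classical on every network and every sequential scenario. Others look classical on every finite set of events in flat spacetime. The closest earlier example is the state of Vértesi and Brunner [10], which violates a three-party Bell inequality although it is separable across each bipartition. Intermediate events are known to affect quantum correlations [11]. Centeno et al. [12] have also built an operational theory in which such events permit a post-quantum correlation that is impossible without them. For our question, we must control a theory on all causal structures omitting a pattern, with any number of devices and adaptive routing.

**(c) No finite collection of causal structures certifies that a theory has the quantum correlations.** Weilenmann and Colbeck [13] proposed to single out the quantum correlations on all causal structures by a task in one of them. Among the theories admitted in [5], this is impossible, even with all causal structures of bounded height or all those of bounded width. The closest earlier result is that of Gallego et al. [14], who found a post-quantum three-party correlation which is local under all two-party wirings.

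### Summary of results

Section 2 attaches to every finite poset $T$ a single-source scenario $B(T)$, and defines when one causal structure dominates another. In Section 3, Theorem 3.1 shows that every causal structure is dominated by some $B(T)$, by means of an explicit Bell inequality.

Section 4 constructs boxes that can be imitated classically as soon as their ports are arranged in any order other than $T$. Section 5 adjoins such a box to classical or quantum theory. Theorem 5.3 shows that this creates no new correlations on causal structures that avoid $T$.

In Section 6, Theorem 6.3 determines which families of scenarios $B(T)$ detect all non-classical theories. Section 7 proves (c).

### Terminology and notation

A **causal structure** $G$ is a finite directed acyclic graph, and $\le$ is the induced order on its nodes. A **root** is a minimal node, and $R(v)$ is the set of roots $r\le v$. A **network** is a causal structure in which every edge starts at a root. We write ${\downarrow}t=\{u:u\le t\}$, and similarly for sets. An **embedding** of posets is a map with $u\le t\iff\varphi(u)\le\varphi(t)$. The restriction of a tuple $x$ to an index set $U$ is $x_U$, and $[n]=\{1,\dots,n\}$.

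A **theory** is a symmetric monoidal category $\mathsf C$ satisfying the axioms of [5, Sec. 5]:

- Hom-sets are $\mathbb R_{\ge0}$-modules, composition and tensor product are bilinear, and $\mathsf C(I,I)=\mathbb R_{\ge0}$.
- The **normalized** morphisms form a symmetric monoidal subcategory, containing all identities, in which $I$ is terminal.

The normalized morphism to $I$ is denoted $\tau$. An **instrument** is a finite family of morphisms with normalized sum. Labelling the edges of $G$ by objects and the nodes by instruments, and evaluating the diagram, gives a **$\mathsf C$-correlation**. It is a joint distribution of outcomes $o[v]$, one for every node.

**Classical** correlations are those of measurable spaces and stochastic operations. The subtheory of nonempty finite sets and nonnegative matrices is $\mathsf{FinStOp}$. **Quantum** correlations are those of $\mathsf{QOp}$, the theory of nonzero Hilbert spaces and completely positive maps.

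### Disclaimer

As in [5], the source of a Bell scenario may have an outcome, so heralded experiments count as Bell experiments. Our counterexamples are built for the purpose, and we make no claim about theories subject to further postulates such as local tomography. We also do not determine the entire dominance relation. In particular, we do not know whether a theory that is classical on all Bell scenarios must be classical on the sequential scenarios of [4].

## 2. What does a causal structure test?

The axioms of a theory do not ensure that a setting can select a measurement. Without this ability, a Bell test cannot be run.

**2.1. Definition.** A theory has **free choice** if for every nonempty finite set $X$ there are an object $[X]$ and morphisms $\delta_x:I\to[X]$ such that:

- $(\delta_x/|X|)_{x\in X}$ is an instrument;
- for any instruments $f_x:Y\to Z$ with a common outcome set, there is an instrument $F:[X]\otimes Y\to Z$ with $F(o)\circ(\delta_x\otimes\mathrm{id})=f_x(o)$ for all $x$ and $o$.

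Classical and quantum theory both have free choice.

**2.2. Definition.** A theory is **classical on $G$** if all its correlations on $G$ are classical. We say that $G'$ **dominates** $G$ if every theory with free choice that is classical on $G'$ is classical on $G$. A family of causal structures is **complete** if every theory with free choice that is classical on all its members is classical on every causal structure.

The following description of classical correlations is known. The compactness argument is due to Rosset, Gisin and Wolfe [15].

**2.3. Lemma.** *A distribution on $G$ is classical if and only if there are independent finitely valued variables $\xi_r$, one for each root, such that every $o[v]$ is a function of $\xi_{R(v)}$. For fixed outcome sets, the classical correlations form a compact set.*

*Proof.* Let $\mathcal D$ be the set of distributions of the stated form. They are classical, since the $\xi_r$ can be copied along the edges. A classical correlation with finite hidden variable spaces lies in $\mathcal D$: write the gate at $v$ as a mixture of deterministic gates, and let a root in $R(v)$ choose among them.

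With everything else fixed, a distribution in $\mathcal D$ is a convex combination indexed by the values of $\xi_r$. Applying Carathéodory's theorem to one root after another bounds the number of values of each $\xi_r$ by the number of joint outcomes. Hence $\mathcal D$ is compact. By [5, Thm. 4.4], every classical correlation is a limit of those with finite hidden variable spaces, and so it lies in $\mathcal D$. ∎

For a finite poset $T$, the scenario $B(T)$ has a source $s$, the nodes $t\in T$, and a setting node $t^-$ for each $t$. Its edges are $s\to t$, $t^-\to t$, and $u\to t$ whenever $u<t$. An antichain with $k$ elements gives the $k$-party Bell scenario.

A **$T$-experiment** is a labelling of the subgraph on $\{s\}\cup T$ in which each $t$ carries a family of instruments indexed by a finite input set $X_t$. It defines a distribution of outcomes conditional on $x\in\prod_tX_t$. We call this distribution **$T$-local** if it is a mixture of deterministic strategies in which $o[s]$ is constant and $o[t]$ is a function of $x_{\downarrow t}$.

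**2.4. Lemma.** *If a theory has free choice and is classical on $B(T)$, then all its $T$-experiments are $T$-local.*

*Proof.* Free choice turns the experiment into a correlation on $B(T)$ in which the outcomes $o[t^-]=x_t$ are uniform and independent. Represent it as in Lemma 2.3. For every $t$ and every value $x_t$, draw an independent sample of $\xi_{t^-}$ conditioned on $o[t^-]=x_t$. These samples and $\xi_s$ fix a deterministic strategy of the required kind. Averaging over them gives the experiment. ∎

**2.5. Lemma.** *If $T$ embeds in $T'$, then $B(T')$ dominates $B(T)$.*

*Proof.* Extend a labelling of $B(T)$ to $B(T')$ by putting $I$ on the new edges and $\mathrm{id}_I$ on the new nodes. In a representation as in Lemma 2.3, make the variables of the new roots part of $\xi_s$. This is a representation on $B(T)$. ∎

## 3. Independent sources

Let $T(G)$ be the poset of those nodes of $G$ that have at least two roots in their past.

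**3.1. Theorem.** *$B(T(G))$ dominates $G$.*

The idea is to let one source hand out $n$ copies of everything. A setting tells a node which copies belong together, but does not list the resulting groups in any order.

*Proof.* Put $T=T(G)$ and let $V_0$ consist of the other nodes. The set $V_0$ is downward closed, and an edge within it joins nodes with the same root. Choose a root $\rho(v)\in R(v)$ for every node $v$.

Let $P$ be a $\mathsf C$-correlation on $G$ with instruments $f_v$. Let $\delta$ be its Euclidean distance from the classical correlations. For each $n$, we construct a $T$-experiment in which every $f_v$ is run $n$ times, with the runs numbered by $[n]$.

The source runs $n$ copies of the diagram on $V_0$. It reports their outcomes and sends their outgoing systems to the appropriate nodes of $T$. An input at $t\in T$ is a **matching**: a set of $n$ tuples in $[n]^{R(t)}$ on which every coordinate projection is bijective. For each tuple $i$ in the matching, $t$ performs run number $i_{\rho(t)}$ of $f_t$. From each parent $u$ in $G$, this run takes the system produced by run number $i_{\rho(u)}$ of $f_u$. All outcomes are reported. This prescription uses only tensor products and symmetries, so it defines an instrument for every matching.

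Given permutations $\sigma=(\sigma_r)$ of $[n]$, one for each root, consider the inputs
$$x_t(\sigma)=\bigl\{(\sigma_r(j))_{r\in R(t)}:j\in[n]\bigr\}.$$
Let $Z_j$ be the joint outcome whose $v$-component is the outcome of run number $\sigma_{\rho(v)}(j)$ of $f_v$. Let $\hat P$ be the empirical distribution of $Z_1,\dots,Z_n$. With the $\sigma_r$ independent and uniform, put
$$\Lambda=\mathbb E\,\|\hat P-P\|_2^2 .$$
This is a linear functional of the conditional distribution of outcomes given inputs.

In our experiment, the runs contributing to $Z_j$ are wired only to each other. For every $\sigma$, the diagram therefore splits into $n$ copies of the original one. The $Z_j$ are independent with law $P$, and
$$\Lambda=\frac1n\sum_oP(o)\bigl(1-P(o)\bigr)\le\frac1n.\tag{3.1}$$

Now consider a deterministic $T$-local strategy, so that each $Z_j$ is a function of $\sigma$. Composing all $\sigma_r$ on the right with one permutation $\pi$ changes neither the law of $\sigma$ nor any input, and it turns $Z_j$ into $Z_{\pi(j)}$. Hence all $Z_j$ have the same law, namely $Q=\mathbb E\hat P$.

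The $v$-component of $Z_1$ is determined by $\sigma_{\rho(v)}(1)$ and the inputs $x_u(\sigma)$ with $u\in T$ and $u\le v$. These depend only on $\sigma_{R(v)}$. Thus $Q$ is classical on $G$, with $\xi_r=\sigma_r$. By convexity,
$$\Lambda\ge\|Q-P\|_2^2\ge\delta^2.\tag{3.2}$$
By linearity, $\Lambda\ge\delta^2$ holds for all $T$-local distributions.

If $\mathsf C$ has free choice and is classical on $B(T)$, then Lemma 2.4 gives $\delta^2\le1/n$ for all $n$. So $P$ is classical by compactness. ∎

**3.2. Corollary.** *If $T(G)$ is an antichain with $k$ elements, then the $k$-party Bell scenario dominates $G$. This applies to every network and to Popescu's scenario.*

For example, suppose that three quantum states give a non-classical correlation in the triangle scenario, with no outcomes at the sources. As soon as $n>\delta^{-2}$, $n$ copies of these states violate the three-party Bell inequality (3.2), without postselection.

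**3.3. Remark.** The corollary fails if "classical" is replaced by "realizable in real quantum theory". Real and complex quantum theory agree on Bell scenarios [16], but not on the bilocality scenario [17].

## 4. Boxes that can be forged

**4.1. Definition.** A finite poset $T$ is **separative** if, whenever $u\not\le t$, there is a maximal element $m\ge t$ with $u\not\le m$.

Throughout Sections 4 and 5, $T$ is separative and $|T|\ge2$. Its maximal elements are $m_1,\dots,m_n$, and separativity forces $n\ge2$.

A **box** consists of finite input sets $X_t$ and a function $E:X\to[-1,1]$ on $X=\prod_tX_t$. It stands for the conditional distribution of signs
$$P_E(a|x)=2^{-|T|}\Bigl(1+E(x)\prod_{t\in T}a_t\Bigr).$$
Let $\mathcal K$ be the convex hull of the functions $\prod_jF_j(x_{\downarrow m_j})$ with $F_j=\pm1$. If $P_E$ is $T$-local, then $E\in\mathcal K$, since each sign $a_t$ can be absorbed into that of a maximal element above $t$.

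An experimenter may put the ports of a box at any events compatible with their order, and may put several at one event. Accordingly, a **placement** is a monotone map $\varphi$ from $T$ to some poset. A **shortcut** is a pair $(u,m)$ with $m$ maximal and $u\not\le m$. By separativity, a placement that is not an embedding satisfies $\varphi(u)\le\varphi(m)$ for some shortcut.

A classical model can exploit a shortcut. However, its source does not know the placement, which may depend on later choices. The next definition describes what the model can do without that knowledge.

**4.2. Definition.** A **rule** is a partition $\Pi$ of $T$ together with functions $\kappa_\beta(x_{\downarrow\beta},H,x_H)\in[-1,1]$, one for each block $\beta$, where $H$ ranges over subsets of $T$. Its **value** at $(\varphi,x)$ is zero unless $\varphi$ is constant on every block. In that case it is
$$\prod_{\beta\in\Pi}\kappa_\beta(x_{\downarrow\beta},H_\beta,x_{H_\beta}),\qquad H_\beta=\{u:\varphi(u)<\varphi(\beta)\}.$$
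A box $E$ is **forgeable** if some finitely supported random rule has expected value $E(x)$ for every $x$ and every placement that is not an embedding.

For a shortcut $(u,m)$, let $\mathcal K_{u,m}$ be the convex hull of the functions
$$F(x_m,x_u)\prod_{t\in T}r_t(x_t),\qquad F,r_t=\pm1.\tag{4.1}$$

**4.3. Lemma.** *There is a constant $L\ge1$, depending only on $T$, such that $E$ is forgeable whenever $LE\in\mathcal K_{u,m}$ for all shortcuts $(u,m)$.*

*Proof.* The *pattern* of $\varphi$ is the preorder on $T$ given by $u\preceq t\iff\varphi(u)\le\varphi(t)$. Write $\prec$ for its strict part and $\Pi_\preceq$ for its partition into equivalence classes. Write $\Pi\ge\Pi'$ if $\Pi$ is coarser than or equal to $\Pi'$, and let $\mu$ be the Möbius function of this order. Möbius inversion gives
$$\mathbf 1[\varphi\text{ has pattern }\preceq]=\sum_{\Pi\ge\Pi_\preceq}\mu(\Pi_\preceq,\Pi)\,\chi_{\preceq,\Pi}(\varphi),$$
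where $\chi_{\preceq,\Pi}(\varphi)$ indicates that $\varphi$ is constant on the blocks of $\Pi$ and that $\{w:\varphi(w)<\varphi(t)\}=\{w:w\prec t\}$ for all $t$.

Let $\preceq$ range over the finitely many patterns of non-embeddings, and put $L=\sum_{\preceq}\sum_{\Pi\ge\Pi_\preceq}|\mu(\Pi_\preceq,\Pi)|$. For every non-embedding $\varphi$,
$$E(x)=\sum_{\preceq}\sum_{\Pi\ge\Pi_\preceq}\frac{\mu(\Pi_\preceq,\Pi)}{L}\,\chi_{\preceq,\Pi}(\varphi)\cdot LE(x).$$
For each $\preceq$, choose a shortcut with $u\preceq m$, and expand $LE$ into functions (4.1). The right-hand side becomes a convex combination of terms $\pm\chi_{\preceq,\Pi}(\varphi)F(x_m,x_u)\prod_tr_t(x_t)$.

Each such term is the value of a rule with partition $\Pi$. Give the block $\beta$ the function
$$\prod_{t\in\beta}\mathbf 1\bigl[H=\{w:w\prec t\}\bigr]\,r_t(x_t),$$
and multiply the function of the block containing $m$ by $\pm F(x_m,x_u)$. This block has access to $x_u$. Indeed, either $u\prec m$, so that $u\in H$ whenever the indicator is nonzero, or $u$ is equivalent to $m$ and lies in the same block. ∎

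Our boxes come from the number-on-the-forehead problem of communication complexity [18]. A *question* is a tuple $q\in[M]^n$. The port $t$ receives the coordinates of those maximal elements that are not above it:
$$X_t=[M]^{\{j\,:\,t\not\le m_j\}},\qquad x_t(q)=(q_j)_{j\,:\,t\not\le m_j}.$$
Thus $x_{\downarrow m_j}(q)$ does not involve $q_j$, while $x_{m_j}(q)$ contains all other coordinates. Since $n\ge2$, the map $q\mapsto x(q)$ is injective.

Fix $M$ and $f:[M]^n\to\{\pm1\}$ as provided by Lemma A.1 for $\eta=1/(2L)$. Define
$$g(x)=\begin{cases}f(q)&\text{if }x=x(q),\\0&\text{if there is no such }q,\end{cases}\qquad\quad\ell(E)=\mathbb E_q\,f(q)E(x(q)),$$
where $q$ is uniform.

**4.4. Proposition.** *We have $\ell(g)=1$, and $|\ell|\le1/(2L)$ on $\mathcal K$. Moreover, $g\in\mathcal K_{u,m}$ for every shortcut. In particular, $g/L$ is forgeable.*

*Proof.* The first claim is immediate. The second is Lemma A.1 for the scalars $A_j(q)=F_j(x_{\downarrow m_j}(q))$.

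For a shortcut $(u,m_j)$ and any $x$, read off a question $q$ by taking $q_j$ from $x_u$ and the other coordinates from $x_{m_j}$. Let the $r_t$ be independent uniformly random sign functions, and put $F(x_{m_j},x_u)=f(q)\prod_tr_t(x_t(q))$. The expectation of (4.1) is $f(q)\mathbf 1[x=x(q)]=g(x)$. ∎

We also want a forgeable box that quantum theory can realize.

**4.5. Proposition.** *There is a forgeable box $E\notin\mathcal K$ of the form*
$$E(x)=\mathbb E_\lambda\Bigl[\bigl\langle\alpha_1(\lambda,x_{\downarrow m_1}),\alpha_2(\lambda,x_{\downarrow m_2})\bigr\rangle\prod_{j\ge3}F_j(\lambda,x_{\downarrow m_j})\Bigr],\tag{4.2}$$
*where $\lambda$ is finitely valued, $\alpha_1,\alpha_2$ are unit vectors in $\mathbb R^2$, and $F_j=\pm1$.*

*Proof.* The set $\mathcal K$ is a centrally symmetric polytope with integer vertices. It spans $\mathbb R^X$, since it contains all products $\prod_tr_t(x_t)$. Hence it is the unit ball of a norm that takes rational values at rational points. Let $N$ be the norm of $g$. Proposition 4.4 gives $N\ge2L$.

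Enlarge the inputs at $m_1$ and $m_2$ by bits $i$ and $k$, respectively. Let $N'$ be the corresponding norm of $g'(x,i,k)=(-1)^{ik}g(x)$. Restricting to $i=k=0$ cannot increase the norm, so $N'\ge N$. Since both numbers are rational, $N'\ne\sqrt2N$.

Suppose that $N'>\sqrt2N$. Then $E=g'/(\sqrt2N)$ has norm greater than one. It has the form (4.2), because $g/N\in\mathcal K$ and $(-1)^{ik}/\sqrt2$ is the inner product of the $i$-th standard basis vector with $(1,(-1)^k)/\sqrt2$.

Suppose instead that $N'<\sqrt2N$. Then $E=\sqrt2g/N'$, on the original input sets, has norm greater than one. Write $g'/N'=\mathbb E_\lambda\prod_jF_j$. Let $b_i$ and $c_k$ be the values of $F_1$ and $F_2$ at the additional bits; the other $F_j$ do not see these bits. The unit vectors
$$\alpha_1=\frac{(b_0,b_1)}{\sqrt2},\qquad\alpha_2=\frac{(c_0+c_1,\;c_0-c_1)}2$$
have inner product $\sum_{i,k}(-1)^{ik}b_ic_k/(2\sqrt2)$. So the right-hand side of (4.2) equals $4g/(2\sqrt2N')=E$.

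It remains to check forgeability. The function $(-1)^{ik}/2$ is the average of $1$, $(-1)^i$, $(-1)^k$ and $-(-1)^{i+k}$. Hence $g'/2$ lies in every $\mathcal K_{u,m}$ for the enlarged inputs. In either case, $LE$ is $g$ or $g'/2$ times a factor of at most $\sqrt2L/N<1$, and Lemma 4.3 applies. ∎

## 5. Adjoining a box to a theory

A theory containing a box must allow any number of copies, wired in any way that respects types. Moreover, *every* decomposition of a normalized morphism counts as an instrument, whether or not it arises from using the ports one after another. We keep control of this by giving the theory through generators and relations. A theory with prescribed circuit probabilities is also constructed in [12].

Fix a box $E$. Introduce a wire type $W_{ut}$ whenever $t\in T$ and either $u=s$ or $u<t$. A **circuit** is a morphism of the free symmetric monoidal category on these types with the following generators:

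- a source $S:I\to\bigotimes_tW_{st}$;
- for $t\in T$, $x\in X_t$ and $a=\pm1$, a **port** $p_t^{x,a}:\bigotimes_uW_{ut}\to\bigotimes_{w>t}W_{tw}$ of type $t$;
- a discard $W_{ut}\to I$ for each wire type.

Circuits may be identified with their string diagrams [19]. We write $d$ for any tensor product of discards, and $|\gamma|$ for the number of ports in $\gamma$.

An occurrence of $S$ is called a **copy** of the box. Recursively, a port of type $t$ **belongs** to a copy $b$ if its wire $W_{st}$ comes from $b$ and all its other incoming wires come from ports belonging to $b$. A port of a closed circuit that belongs to no copy is **stray**. A copy has at most one port of each type, and the types that occur form a downward closed set. If this set is $T$, the copy is **complete**. For a closed circuit, define
$$\operatorname{val}(\gamma)=2^{-|\gamma|}\prod_{b\text{ complete}}\Bigl(1+E(x^b)\prod_ta^b_t\Bigr)\ \ge0,\tag{5.1}$$
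where $x^b$ and $a^b$ are the labels of the ports of $b$.

Let $\mathsf A$ be the category of real linear combinations of circuits, modulo the following relations, imposed in every circuit context:
$$\text{(R1)}\quad\sum_ad\circ p_t^{x,a}=d,\qquad\qquad\text{(R2)}\quad\gamma=\operatorname{val}(\gamma)\,\mathrm{id}_I\ \text{ for closed }\gamma.$$
The function $\operatorname{val}$ respects (R2), because it is multiplicative over disjoint unions. It also respects (R1). A port whose outputs are discarded has no bearing on where other ports belong, and summing over its sign removes the factor of its copy from (5.1), if that factor was present. Therefore $\operatorname{val}$ identifies $\mathsf A(I,I)$ with $\mathbb R$.

**5.1. Definition.** Let $\mathsf D$ be $\mathsf{FinStOp}$ or $\mathsf{QOp}$. An object of $\mathsf D[E]$ is a pair $(Y,W)$ of an object of $\mathsf D$ and a word of wire types. A morphism $(Y,W)\to(Y',W')$ is an element
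$$\sum_\theta h_\theta\otimes\gamma_\theta\ \in\ \operatorname{span}_{\mathbb R}\mathsf D(Y,Y')\otimes_{\mathbb R}\mathsf A(W,W'),$$
where the sum is finite, the $h_\theta$ are morphisms of $\mathsf D$, and the $\gamma_\theta$ are circuits. It is normalized if its composite with $\tau\otimes d$ is $\tau\otimes d$.

**5.2. Lemma.** *$\mathsf D[E]$ is a theory with free choice. It contains $\mathsf D$, and it has a $T$-experiment with distribution $P_E$.*

*Proof.* Composition and tensor product are taken factorwise and are bilinear. The scalars are $\mathbb R_{\ge0}$ by (5.1). Normalized morphisms include the symmetries and are closed under both operations. The only one with codomain $I$ is $\tau\otimes d$.

The objects with empty word give $\mathsf D$. For free choice, take the classical register $[X]$ of $\mathsf D$, with basis effects $e_x$, and put $F(o)=\sum_xe_x\otimes f_x(o)$. Finally, $S$ is normalized by (R2), and each $(p_t^{x,a})_a$ is an instrument by (R1). Wiring them according to $T$ gives $P_E$. ∎

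We say that $G$ **avoids** $T$ if $T$ does not embed in $\{w:w\ge v\}$ for any node $v$ of $G$.

**5.3. Theorem.** *If $E$ is forgeable and $G$ avoids $T$, then the $\mathsf D[E]$-correlations on $G$ are exactly the $\mathsf D$-correlations.*

*Proof.* One inclusion follows from Lemma 5.2. For the other, take a $\mathsf D[E]$-correlation $P$ with instruments $f_v$. Expand every $f_v(o)$ as in Definition 5.1. We call the summands, for all $o$ together, the *terms* at $v$. They satisfy
$$\sum_\theta(\tau\circ h_\theta)\otimes(d\circ\gamma_\theta)=\tau\otimes d.\tag{5.2}$$
A choice $\Theta$ of one term at each node gives a closed diagram in $\mathsf D$, with some value $p(\Theta)$, and a closed circuit $\Gamma(\Theta)$. By bilinearity,
$$P(o)=\sum_{\Theta\text{ with outcomes }o}p(\Theta)\operatorname{val}(\Gamma(\Theta)).\tag{5.3}$$

We now build a $\mathsf D$-model. Each copy of the box will have a *seed*, consisting of a rule and signs $z\in\{\pm1\}^T$. Under the reference law of a seed, the rule is the random rule forging $E$, and $z$ is independent of it and uniform subject to $\prod_tz_t=1$. Different seeds are independent under the reference law.

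Every edge keeps its $\mathsf D$-object, and its wires are replaced by a classical *record*. The record sent by $v$ lists the terms chosen at all nodes $\le v$, together with the seeds of all copies in these terms. It takes finitely many values.

*Step 1: weights.* Fix the records received at $v$. Let $\gamma$ be any circuit whose domain is the incoming word of $v$. Attaching it to the recorded circuits determines where its ports belong. Given seeds for the copies created in $\gamma$, put
$$w_v(\gamma)=2^{-|\gamma|}\prod_b\prod_\beta\Bigl(1+\kappa^b_\beta\bigl(x^b_{\downarrow\beta},H_b,x^b_{H_b}\bigr)\prod_{t\in\beta}a^b_tz^b_t\Bigr)\ \ge0.\tag{5.4}$$
Here $b$ ranges over recorded and newly created copies. The block $\beta$ ranges over those blocks of the rule of $b$ all of whose members occur in $\gamma$ as ports of $b$. The set $H_b$ consists of the types of the ports of $b$ at nodes strictly below $v$. All arguments are known at $v$, because a port of $b$ is wired to all ports of $b$ of lower type. Let $\bar w_v(\gamma)$ be the average of (5.4) over the new seeds.

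*Step 2: averaging a seed.* Consider one copy whose ports are distributed over the nodes, and multiply its factors in (5.4) over all nodes. The mean of $\prod_{t\in U}z_t$ vanishes unless $U$ is empty or $U=T$. Upon expanding the product and averaging over $z$, we therefore obtain $1$ if the copy is incomplete. If it is complete, with placement $\varphi$, we obtain $1+c\prod_ta_t$, where $c$ is the value of the rule at $(\varphi,x)$. If $\varphi$ is not an embedding, the further average over the rule is $1+E(x)\prod_ta_t$.

*Step 3: normalization.* We claim that $\bar w_v$, extended linearly on circuits with codomain $I$, respects the relations.

For (R1), consider a port of type $t$ in $\gamma$ whose outputs are discarded. If it belongs to $b$, then $t\notin H_b$, and no port of $b$ has type above $t$. So the only factor of (5.4) that can depend on this port is that of its own block. Summing over its sign removes this factor, if present, and cancels one power of $2^{-1}$. The result is the weight of the circuit with the port replaced by discards.

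For (R2), let $\gamma_0$ be a closed subcircuit. Its copies are new, and it shares no copies or ports with the remainder, so $\bar w_v$ factorizes. A complete copy in $\gamma_0$ has a constant placement, which is not an embedding because $|T|\ge2$. By Step 2, the factor contributed by $\gamma_0$ is $\operatorname{val}(\gamma_0)$.

We may thus apply $\mathrm{id}\otimes\bar w_v$ to (5.2). Since $\bar w_v(d\circ\gamma)=\bar w_v(\gamma)$ and $\bar w_v(d)=1$, we get
$$\sum_\theta\bar w_v(\gamma_\theta)\;\tau\circ h_\theta=\tau.$$
Hence the operations $\Pr[\omega]\,w_v(\gamma_\theta)\,h_\theta$ form a $\mathsf D$-instrument. They are indexed by a term $\theta$ and its new seeds $\omega$, and $\Pr$ is the reference law. The node $v$ reads its records, applies this instrument, announces the outcome to which $\theta$ belongs, and sends on the extended record. On inconsistent records, which never occur, it may do anything.

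*Step 4: comparison.* In this model, $\Theta$ has probability $p(\Theta)\,\mathbb E\prod_vw_v$, with the expectation taken over the reference law of all seeds. The ports of a complete copy in $\Gamma(\Theta)$ define a monotone map from $T$ to the nodes at or above the node that created it. As $G$ avoids $T$, this is not an embedding. Step 2 now gives $\mathbb E\prod_vw_v=\operatorname{val}(\Gamma(\Theta))$, and we recover (5.3). ∎

**5.4. Proposition.** *If $E$ has the form (4.2), then every $\mathsf{FinStOp}[E]$-correlation, on any causal structure, is quantum.*

*Proof.* We modify the preceding construction, storing all classical data in orthonormal bases. A seed is now a pair $(\lambda,z)$. Each wire of type $W_{sm_1}$ or $W_{sm_2}$ carries a qubit, and each copy prepares $(|00\rangle+|11\rangle)/\sqrt2$ on its two qubits.

For $j=1,2$, let $O_{m_j}$ be the observable $\alpha_j\cdot(\sigma_z,\sigma_x)$. Their correlation in this state is $\langle\alpha_1,\alpha_2\rangle$. Put $O_{m_j}=F_j$ for $j\ge3$, and $O_t=1$ for non-maximal $t$. A port belonging to a copy acts as the effect $\frac12(1+az_tO_t)$. A stray port acts as half the trace, and a discard as the trace. This replaces the number $w_v(\gamma)$ by a completely positive map.

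By (4.2), the conclusion of Step 2 now holds for every placement. This also gives (R2). Relation (R1) holds because the two effects of a port sum to the trace, and its input is used elsewhere only by ports above it in the same copy. As in Step 3, the maps $\Pr[\omega]\,h_\theta\otimes w_v(\gamma_\theta)$ therefore form a quantum instrument. Step 4 recovers (5.3) without any assumption on $G$. ∎

## 6. Tests for classical correlations

**6.1. Theorem.** *For every separative poset $T$ with $|T|\ge2$, there is a theory $\mathsf C_T$ with free choice such that:*

*(a) all $\mathsf C_T$-correlations are quantum;*

*(b) $\mathsf C_T$ is classical on every causal structure that avoids $T$;*

*(c) $\mathsf C_T$ is not classical on $B(T)$.*

*Proof.* Take $\mathsf C_T=\mathsf{FinStOp}[E]$ with $E$ from Proposition 4.5. Then (a) is Proposition 5.4 and (b) is Theorem 5.3. Since $E\notin\mathcal K$, the $T$-experiment $P_E$ is not $T$-local, and (c) follows from Lemma 2.4. ∎

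For a small example, let $T$ have elements $u,m_1,m_2,m_3$, with $u<m_1$ and $u<m_2$ as the only relations. A causal structure avoids $T$ if the strict future of every node is a disjoint union of mutually incomparable chains. So $\mathsf C_T$ is classical on all Bell scenarios, all networks, Popescu's scenario and all sequential scenarios, with any number of parties and rounds. It is non-classical on the nine nodes of $B(T)$.

**6.2. Corollary.** *Let $T$ be a nonempty separative poset without a least element, and let $T'$ be any finite poset. Then $B(T')$ dominates $B(T)$ if and only if $T$ embeds in $T'$.*

*Proof.* One direction is Lemma 2.5. For the other, the strict future of any node of $B(T')$ is contained in $T'$. If $T$ has no least element and does not embed in $T'$, then $B(T')$ therefore avoids $T$. Now apply Theorem 6.1. ∎

We can now answer the question of the introduction for families of scenarios.

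**6.3. Theorem.** *Let $\mathcal T$ be a class of finite posets. The family $\{B(T'):T'\in\mathcal T\}$ is complete if and only if every finite poset embeds in a member of $\mathcal T$. Moreover, in any complete family of causal structures, every finite poset embeds in some member.*

*Proof.* Sufficiency follows from Theorem 3.1 and Lemma 2.5.

For necessity, let $T_0$ be a nonempty finite poset. Construct $T$ by adding one isolated element and, for each $t\in T_0$, two maximal elements lying above exactly ${\downarrow}t$. Then $T$ has no least element. It is separative: if $t$ is maximal, take $m=t$, and if $t\in T_0$ and $u\not\le t$, take one of the two elements added for $t$ that differs from $u$.

If $T_0$ embeds in no member of $\mathcal T$, then every $B(T')$ avoids $T$, as in Corollary 6.2. If $T_0$ embeds in no member of a family of causal structures, then all its members avoid $T$. In both cases, $\mathsf C_T$ shows that the family is not complete. ∎

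In particular, no family of bounded height or bounded width is complete. There is also a geometric consequence.

**6.4. Corollary.** *There is a theory with free choice that has non-classical correlations, but is classical on every finite set of events in Minkowski spacetime of any dimension, ordered by the light cones.*

*Proof.* Intersecting past light cones with an early time slice represents such an order as an inclusion order of Euclidean balls. Felsner, Fishburn and Trotter [20] proved that some finite poset is not an inclusion order of balls in any dimension. Apply Theorem 6.3. ∎

## 7. Tests for quantum correlations

To run the same argument with quantum theory as the reference, we need a forgeable box beyond its reach. Quantum strategies can use the non-maximal nodes of $T$, so we impose a condition on the order.

Call $T$ **nested** if its maximal elements can be numbered so that, for $i<j<l$, every common lower bound of $m_i$ and $m_j$ lies below $m_l$. Antichains are nested and separative. So is the poset obtained from a chain $u_1<\dots<u_h$ by adding maximal elements $m_j$ above $u_j$ and a further maximal element $m_{h+1}$ above $u_h$.

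**7.1. Theorem.** *Let $T$ be nested and separative, with $|T|\ge2$. There is a theory with free choice that contains quantum theory and has exactly the quantum correlations on every causal structure avoiding $T$. On $B(T)$, it has a correlation that is not a limit of quantum correlations.*

*Proof.* Take $\mathsf{QOp}[g/L]$. The first claim follows from Proposition 4.4, Lemma 5.2 and Theorem 5.3. On $B(T)$, this theory realizes $P_{g/L}$ with uniform settings, and $\ell(g/L)=1/L$.

Consider a quantum correlation on $B(T)$ with the same outcome sets, in which all settings have positive probability. Let $E'(x)$ be the conditional expectation of $\prod_ta_t$. By continuity of conditioning, it suffices to show that $|\ell(E')|\le1/(2L)$.

Absorb the conditional state of each setting node into the node that it feeds. Forward each non-maximal sign to a maximal node above it, which multiplies it into its own sign. Now purify the source and dilate the instruments to unitaries, using ancillas that do not depend on the inputs. This gives a unit vector $\psi$, a unitary circuit $U(x)$, and sign observables $Z_j$ on distinct output registers, such that
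$$E'(x)=\langle\psi,A_1(x)\cdots A_n(x)\psi\rangle,\qquad A_j(x)=U(x)^\dagger Z_jU(x).$$
The gates outside ${\downarrow}m_j$ cancel, so $A_j(x)$ depends only on $x_{\downarrow m_j}$. In particular, $A_j(x(q))$ does not depend on $q_j$.

Let $i<j$, and let $q$ and $q'$ agree in their first $j$ coordinates. Since $T$ is nested, $x(q)$ and $x(q')$ agree on ${\downarrow}m_i\cap{\downarrow}m_j$. Hence some $x\in X$ agrees with $x(q)$ on ${\downarrow}m_i$ and with $x(q')$ on ${\downarrow}m_j$. Thus $A_i(x(q))=A_i(x)$ commutes with $A_j(x(q'))=A_j(x)$. Lemma A.1 gives the required bound. ∎

Applying this to the two examples of nested posets yields our last result.

**7.2. Corollary.** *For any family of causal structures of bounded height or of bounded width, and in particular for any finite family, some theory with free choice has exactly the quantum correlations on all its members and has post-quantum correlations elsewhere.*

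We do not know whether every finite poset is needed here too, as it is in Theorem 6.3.

## Appendix A. A Cauchy–Schwarz estimate

For scalars, the following is the argument of Babai, Nisan and Szegedy [18]. A version for entangled players was used by Bannink et al. [21]. We give the proof because our operators commute only for certain pairs of questions.

**A.1. Lemma.** *For all $n\ge1$ and $\eta>0$, there are $M$ and $f:[M]^n\to\{\pm1\}$ with the following property. Let $\psi$ be a unit vector, and let $A_j(q)$ be unitaries such that*

- *$A_j(q)$ does not depend on $q_j$;*
- *for $i<j$, $A_i(q)$ commutes with $A_j(q')$ whenever $q$ and $q'$ agree in their first $j$ coordinates.*

*Then $b=\mathbb E_q\,f(q)\langle\psi,A_1(q)\cdots A_n(q)\psi\rangle$ satisfies $|b|\le\eta$.*

*Proof.* We show by induction on $n$ that, for every $f$,
$$|b|^{2^n}\le\mathbb E_{q^0,q^1}\prod_{\epsilon\in\{0,1\}^n}f(q_1^{\epsilon_1},\dots,q_n^{\epsilon_n}),\tag{A.1}$$
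where $q^0$ and $q^1$ are independent and uniform. For $n=1$, the operator $A_1$ is constant, so $|b|^2\le(\mathbb Ef)^2$.

For $n>1$, write $q=(p,r)$ with $r=q_n$. The operator $A_n$ depends only on $p$, and it can be moved to the left of the other factors. The Cauchy–Schwarz inequality gives
$$|b|^2\le\mathbb E_p\bigl\|\mathbb E_r\,f(p,r)A_1(p,r)\cdots A_{n-1}(p,r)\psi\bigr\|^2=\mathbb E_{r,r'}\,b_{r,r'},$$
where
$$b_{r,r'}=\mathbb E_p\,f(p,r)f(p,r')\,\langle\psi,A'_1(p)\cdots A'_{n-1}(p)\psi\rangle,\qquad A'_j(p)=A_j(p,r)^\dagger A_j(p,r').$$
The regrouping is allowed because $(p,r)$ and $(p,r')$ agree in their first $n-1$ coordinates. For fixed $r$ and $r'$, the $A'_j$ satisfy the hypotheses with $n-1$ in place of $n$. Jensen's inequality gives $|b|^{2^n}\le\mathbb E_{r,r'}|b_{r,r'}|^{2^{n-1}}$, and the induction hypothesis yields (A.1).

Finally, choose $f$ uniformly at random. If $q^0$ and $q^1$ differ in every coordinate, the product in (A.1) consists of independent signs and has mean zero. So the right-hand side has mean at most $n/M$. It suffices to take $M\ge n\,\eta^{-2^n}$ and an $f$ for which it does not exceed its mean. ∎
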